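# Seven optimization problems in relative scale: a randomized method with $\tilde O((mn+n^\omega)\ln(2/\delta))$ expected work

Claude

*Autonomous unpublished manuscript*

**Abstract**

Richtárik studied seven optimization problems defined by $m$ vectors spanning $\mathbf R^n$, among them centrally symmetric linear programming, basis pursuit and $c$-optimal design. He solved them together, to relative accuracy $\delta$, in $O(\Gamma(\ln\Gamma+\ln\ln m+1/\delta))$ iterations of cost $O(mn)$, assuming that a sequence produced by his method stays below an unknown constant $\Gamma$.

We give a randomized method that needs no such assumption and stops after at most $4\ln(8m/\delta)$ iterations for every $\delta\in(0,1]$. Its output is always correct. In the real-number model an iteration takes $\tilde O(mn+n^\omega)$ expected operations, where $O(n^\omega)$ is the cost of multiplying two $n\times n$ matrices. The best earlier high-accuracy bounds for dense data known to us are $mn+n^{2.5}$ and $m^{\omega+o(1)}$, up to logarithmic factors. With fast matrix multiplication, ours is polynomially smaller than both when $m=n^a$ and $1<a<3/2$.

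**Keywords:** relative scale, centrally symmetric linear programming, basis pursuit, $c$-optimal design, long-step interior-point method, extragradient method, sketching.

**Mathematics Subject Classification:** 90C05, 90C06, 90C51, 62K05, 68W20.

## 1 Introduction

This paper concerns the cost of solving, at once and in *relative scale*, seven problems that Richtárik [17] associated with nonzero vectors $d,a_1,\dots,a_m\in\mathbf R^n$, where the $a_i$ span $\mathbf R^n$. Relative scale means that the error is measured as a fraction $\delta$ of the optimal value.

The main result of [17], Theorem 34, bounds the number of iterations of a rank-one method by
$$2\Gamma\left(\ln\Gamma+\ln\ln m+8/\delta\right).$$
Each iteration costs $O(mn)$. The constant $\Gamma$ is assumed to bound certain norms met during the run, and it is not estimated in terms of the data.

Our main result, Theorem 17, solves the same problems by a different method and without this assumption. The expected number of operations on real numbers is
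$$\tilde O\big((mn+n^\omega)\ln(2/\delta)\big),$$
regardless of the conditioning of the data. The term $mn$ is the cost of reading dense data, and $n^\omega$ is the best known cost of solving one dense linear system. On the other hand, the method is randomized, the hidden power of $\ln m$ is large, and we do not study rounding errors.

### 1.1 Seven problems: overview

The problems fall into three groups.

1. *Problems $(P1)$, $(D1)$ and $(D'1)$* ask for the minimum of a polyhedral norm on a hyperplane, and for the point where a ray leaves a symmetric polytope. Nesterov [16] rounds the polytope and then uses $\tilde O(\sqrt n/\delta)$ matrix-vector products. Jambulapati, Liu and Sidford [10] solve the equivalent $\ell_\infty$ regression problem with $\tilde O(n^{1/3}\delta^{-2/3})$ weighted least-squares solves.

2. *Problems $(P2)$ and $(D2)$* are a centrally symmetric linear program and its dual, basis pursuit. General linear programming methods apply to them. These include cutting-plane methods [11], interior-point methods for tall matrices [2, 1], and interior-point methods that run in about the time needed to multiply $m\times m$ matrices [6, 12].

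3. *Problems $(P3)$ and $(D3)$* are the $c$-optimal design problem and a semidefinite program dual to it. The method of [17] works on $(P3)$. Ours works on the second group and reads off the other five solutions.

The table gives the total work for dense data, with logarithmic factors omitted.

| Method | Work |
|---|---|
| Richtárik [17], under his assumption | $\Gamma mn/\delta$, after initialization |
| Nesterov [16] | $mn^{3/2}/\delta$, after rounding |
| Jambulapati, Liu and Sidford [10] | $n^{1/3}\delta^{-2/3}(mn+n^\omega)$ |
| Jiang, Lee, Song and Wong [11] | $mn^2$ |
| van den Brand, Lee, Sidford and Song [2] | $mn+n^3$ |
| van den Brand et al. [1] | $mn+n^{2.5}$ |
| Jiang, Kyng and Zöcklein [12] | $m^{\omega+o(1)}$ |
| Theorem 17 | $mn+n^\omega$ |

The closest work is [12], and we follow its general plan: take long interior-point steps, invert one matrix per step, and find the step by a randomized coordinate method that exploits an $\ell_1$ bound on the central path. That paper forms a projection matrix whose order is proportional to $m$, and it uses $\tilde O(m^2)$ coordinate steps. We show that $\tilde O(m)$ updates suffice, each costing $\tilde O(n)$, and we invert only $n\times n$ matrices. Section 7 credits the other ingredients.

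### 1.2 Contents

Section 2 states the problems. Section 3 reduces a long step to a system of linear inequalities. Section 4 gives an algorithm for such systems, and Section 5 implements it. The main theorem is proved in Section 6. The last two sections contain an interpretation and applications.

### 1.3 Notation and basic concepts

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\mathbf 1$ for the vector of ones. Products, quotients and inequalities of vectors are coordinatewise. The symbol $\tilde O$ hides powers of the logarithm of the dimensions.

Arithmetic operations, comparisons, square roots, exponentials, logarithms and drawing a uniform or Gaussian random number have unit cost. A Poisson variable with mean $a$ can then be drawn in $O(1+a)$ expected operations.

Let $\omega>2$ be any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.38$ [7]. A positive semidefinite matrix can be inverted, or found to be singular, within the same bound [3].

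## 2 Seven optimization problems

### 2.1 The problems

Let $A=[a_1,\dots,a_m]$ have rank $n$, and let $\Delta_m$ be the unit simplex. Put
$$Q=\operatorname{conv}\{\pm a_i\},\qquad \varphi(x)=\|A^Tx\|_\infty,\qquad G(w)=\sum_i w_ia_ia_i^T,$$
$$\psi(w)=\sup\{\langle d,x\rangle:\langle G(w)x,x\rangle\le1\}.$$
The problems are
$$
\begin{aligned}
&(P1)&&\min\{\varphi(x):\langle d,x\rangle=1\},\\
&(D1)&&\max\{\tau:\tau d\in Q\},\\
&(D'1)&&\min\{\tau>0:\tau d\notin\operatorname{int}Q\},\\
&(P2)&&\max\{\langle d,z\rangle:\varphi(z)\le1\},\\
&(D2)&&\min\{\|v\|_1:Av=d\},\\
&(P3)&&\min\{\psi(w):w\in\Delta_m\},\\
&(D3)&&\max\{\langle d,Md\rangle:M\succeq0,\ \langle a_i,Ma_i\rangle\le1\text{ for all }i\}.
\end{aligned}
$$

**Fact 1** ([17, Section 2])**.** *The first three problems have a common optimal value $\varphi^*>0$. The next three have optimal value $\psi^*=1/\varphi^*$, and $(D3)$ has optimal value $(\psi^*)^2$.*

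### 2.2 Approximate optimality

The following variant of [17, Theorem 21] lets us concentrate on $(P2)$ and $(D2)$.

**Proposition 2.** *Suppose that $\varphi(z)\le1$, $Av=d$ and $\|v\|_1\le(1+\delta)\langle d,z\rangle$. Then*
$$x=\frac z{\langle d,z\rangle},\quad \tau=\frac1{\|v\|_1},\quad \tau'=\frac1{\langle d,z\rangle},\quad z,\quad v,\quad w=\frac{|v|}{\|v\|_1},\quad M=zz^T$$
*are feasible for the seven problems, in the order listed. Their objective values are within a factor $1+\delta$ of optimal, except that the factor is $(1+\delta)^2$ for $(D3)$.*

*Proof.* Since $v\ne0$, we have $0<\langle d,z\rangle\le\psi^*\le\|v\|_1\le(1+\delta)\langle d,z\rangle$. The point $\tau d=Av/\|v\|_1$ lies in $Q$. The point $\tau'd$ is not interior to $Q$, because $\langle\tau'd,z\rangle=1$ while $\langle\cdot,z\rangle\le1$ on $Q$. Next, $\varphi(x)\le\tau'$ and $\langle d,Md\rangle=\langle d,z\rangle^2$. Finally, for every $x'$,
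$$\langle d,x'\rangle\le\|v\|_1\sum_iw_i|\langle a_i,x'\rangle|\le\|v\|_1\langle G(w)x',x'\rangle^{1/2},$$
so $\psi(w)\le\|v\|_1$. The claims now follow from Fact 1. $\square$

## 3 Long steps

### 3.1 Centered pairs

Let $\bar A\in\mathbf R^{n\times\bar m}$ have rank $n$, and consider
$$\min\{\langle c,p\rangle:\bar Ap=d,\ p\ge0\},\qquad \max\{\langle d,z\rangle:s:=c-\bar A^Tz\ge0\}.\tag{1}$$
Problems $(D2)$ and $(P2)$ correspond to $\bar A=[A,-A]$, $c=\mathbf 1$ and $\bar m=2m$.

Write $\mu=\langle p,s\rangle/\bar m$, so that the duality gap is $\bar m\mu$. We call $(p,z)$ *centered* if $\bar Ap=d$, $p>0$, $s>0$ and $p_is_i\ge\mu/36$ for all $i$.

Fix a centered pair and put
$$\sigma_i=(36p_is_i/\mu)^{1/2},\qquad U=\operatorname{Diag}(\sigma/s)\bar A^T.$$
Then
$$\sigma\ge\mathbf 1,\qquad\|\sigma\|^2=36\bar m,\qquad\|\sigma\|\le\|\sigma\|_1\le6\bar m.\tag{2}$$

We describe another pair $(p',z')$ by $\xi=U(z-z')$ and $\eta=\sigma(p'-p)/p$. Thus $s'=s(\sigma+\xi)/\sigma$ and $p'=p(\sigma+\eta)/\sigma$. Since $p/\sigma=(\mu/36)\sigma/s$, the equation $\bar Ap'=d$ is equivalent to $U^T\eta=0$. When it holds, $\langle\xi,\eta\rangle=0$ and
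$$p_i's_i'=\frac\mu{36}(\sigma_i+\xi_i)(\sigma_i+\eta_i),\qquad \langle p',s'\rangle=\frac\mu{36}\big(36\bar m+\langle\sigma,\xi+\eta\rangle\big).\tag{3}$$

### 3.2 Sufficient decrease

Linear conditions on $\xi$ and $\eta$ are enough to keep a pair centered, and they allow a constant error in every coordinate.

**Lemma 3** (Sufficient decrease)**.** *Let $\xi=U\hat z$ and $U^T\eta=0$. Suppose that*
$$\sigma+\xi\ge-\tfrac12\mathbf 1,\quad \sigma+\eta\ge-\tfrac12\mathbf 1,\quad 2\sigma+\xi+\eta\ge7\cdot\mathbf 1,\quad \langle\sigma,\xi+\eta\rangle\le-18\bar m.$$
*Then $p^+=p+p\eta/(2\sigma)$ and $z^+=z-\hat z/2$ form a centered pair with $\mu^+\le\frac34\mu$.*

*Proof.* The new pair is described by $(\xi/2,\eta/2)$. As $\sigma_i\ge1$, the numbers $\sigma_i+\xi_i/2$ and $\sigma_i+\eta_i/2$ are at least $1/4$, and their sum is at least $9/2$. Their product is therefore at least $\frac14\cdot\frac92-\frac1{16}>1$. Hence $p^+,s^+>0$, and (3) gives $p_i^+s_i^+\ge\mu/36$ and $\mu^+\le\frac{36-9}{36}\mu$. $\square$

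### 3.3 Preconditioning

We use the sparse embeddings of Nelson and Nguyen [15], with the parameters obtained by Cohen [5].

**Fact 4.** *There is a random $k\times\bar m$ matrix $\Pi$, with $k=O(n\ln2n)$ and with $\ell=O(\ln2n)$ nonzero entries $\pm\ell^{-1/2}$ in each column, such that every fixed $U\in\mathbf R^{\bar m\times n}$ satisfies*
$$\|U\hat z\|\le2\|\Pi U\hat z\|\quad\text{for all }\hat z\in\mathbf R^n\tag{4}$$
*with probability at least $0.9$. The matrix can be drawn in $\tilde O(\bar m)$ operations.*

When (4) holds, define
$$R=(U^T\Pi^T\Pi U)^{-1}(\Pi U)^T\in\mathbf R^{n\times k},\qquad B=UR.$$
Computing $R$ takes $O((\bar mn+n^\omega)\ln2n)$ operations. We never form $B$.

The matrix $\Pi UR$ is an orthogonal projection, $R\Pi U=I$, and the columns of $\Pi$ have $\ell_1$ norm $\sqrt\ell$. Therefore
$$\|B\|\le2,\qquad B\Pi U=U,\qquad\|\Pi\xi\|_1\le\sqrt\ell\,\|\xi\|_1,\qquad\|\Pi^T\zeta\|_\infty\le\sqrt\ell\,\|\zeta\|_\infty.\tag{5}$$

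### 3.4 A system of inequalities

Consider the following system in the unknown $x=(\zeta,\eta)\in\mathbf R^k\times\mathbf R^{\bar m}$:
$$
\begin{gathered}
B\zeta\ge-\sigma,\qquad\eta\ge-\sigma,\qquad B\zeta+\eta\ge8\cdot\mathbf 1-2\sigma,\\
B^T\eta\ge0,\qquad-B^T\eta\ge0,\qquad-\frac{\langle\sigma,B\zeta+\eta\rangle}{\|\sigma\|}\ge\frac{20\bar m}{\|\sigma\|}.
\end{gathered}\tag{6}
$$
Divide every inequality by $5$ and write the result as $Cx\ge b$.

**Lemma 5.** *Suppose that (4) holds.*

*(i) $\|C\|\le1$.*

*(ii) Some $x^*$ satisfies $Cx^*\ge b$ and $\|x^*\|_1+\|Cx^*-b\|_1\le85\sqrt\ell\,\bar m$.*

*(iii) If $Cx\ge b-\varepsilon\mathbf 1$ with $\varepsilon=1/(60\sqrt\ell)$, then $\hat z=R\zeta$ and $\eta'=\eta-\Pi^TB^T\eta$ satisfy the hypotheses of Lemma 3.*

*Proof.* (i) By (5), $\|B\zeta+\eta\|^2\le5\|x\|^2$. The squared norms of the six left-hand sides therefore add up to at most $4\|\zeta\|^2+9\|\eta\|^2+10\|x\|^2\le25\|x\|^2$.

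(ii) The problems (1) are strictly feasible, so their central path exists [19, Chapter 2]. Take the strictly feasible pair with $p_i's_i'=16\mu/36$ for all $i$, and let $(\xi^*,\eta^*)$ describe it. By (3), the positive numbers $\sigma_i+\xi_i^*$ and $\sigma_i+\eta_i^*$ have product $16$, and hence sum at least $8$. Also $\langle\sigma,\xi^*+\eta^*\rangle=-20\bar m$. Since $B\Pi\xi^*=\xi^*$ and $B^T\eta^*=0$, the vector $x^*=(\Pi\xi^*,\eta^*)$ solves (6). By (2),
$$\|\sigma+\xi^*\|_1+\|\sigma+\eta^*\|_1\le\langle\sigma,2\sigma+\xi^*+\eta^*\rangle=52\bar m.$$
It follows that $\|x^*\|_1\le64\sqrt\ell\,\bar m$ and $\|Cx^*-b\|_1\le104\bar m/5$.

(iii) Each inequality in (6) is violated by at most $1/(12\sqrt\ell)$. By (5), $U^T\eta'=0$ and $\|\eta'-\eta\|_\infty\le1/12$. With $\xi=B\zeta=U\hat z$, the first three inequalities of (6) thus hold for $(\xi,\eta')$ with error at most $1/6$. Moreover,
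$$\langle\sigma,\xi+\eta'\rangle\le-20\bar m+\tfrac1{12}\|\sigma\|+\tfrac1{12}\|\sigma\|_1\le-19\bar m.\qquad\square$$

## 4 An algorithm with "kick" and "refresh" steps

In this section and the next, $Cx\ge b$ is any system with the following properties. Let $N$ be the number of columns of $C$ plus twice the number of its rows, and let $\rho\ge N$.

**Assumption 6.**

*(i) The matrix is given as $C=C_1C_2+C_0$. Here $C_1$ has $r\ge1$ columns, and $C_0$ has at most one nonzero entry in each row and at most two in each column.*

*(ii) $\|C\|\le1$.*

*(iii) Some $x^*$ satisfies $u^*:=Cx^*-b\ge0$ and $\|x^*\|_1+\|u^*\|_1\le\rho$.*

System (6) satisfies (i) with $r=2n+1$ and $C_2x=(R\zeta,U^T\eta,\langle\sigma,\eta\rangle)$. The matrix $C_0$ holds the two explicit occurrences of $\eta$ in the first line of (6). If (4) holds, Lemma 5 gives (ii) and (iii) with
$$\rho=85\sqrt\ell\,\bar m+5k\ \ge\ 7\bar m+5k+2=N.\tag{7}$$

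### 4.1 Ingredients

Introduce multipliers $\lambda$ and slack variables $u\ge0$. For $y=(x,\lambda,u)\in\mathbf R^N$ let
$$F(y)=Sy+q,\qquad S=\begin{pmatrix}0&-C^T&0\\C&0&-I\\0&I&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\-b\\0\end{pmatrix}.$$
The matrix $S$ is skew-symmetric, $\|S\|\le\sqrt2$, and $F(y)=S(y-y^*)$ for $y^*=(x^*,0,u^*)$. The coordinates of $x$ and $\lambda$ are called *free*, and those of $u$ are called *slack*. Subscripts $x,\lambda,u$ denote the three blocks of a vector in $\mathbf R^N$.

Define
$$g=\big(F_x(y),\,F_\lambda(y),\,\min\{\lambda,u\}\big),\qquad H=F(y-g),\qquad D=\langle F(y),g\rangle.$$
The slack coordinates of $y-g$ are nonnegative.

We parametrize $y$ by a vector $\bar\theta\in\mathbf R^N$. Let $f_i(t)=\cosh t$ for free $i$ and $f_i(t)=1+e^t$ for slack $i$. In both cases
$$f_i\ge1,\qquad|f_i'|\le f_i,\qquad0\le f_i''\le f_i,\qquad f_i(t+t')\le e^{|t'|}f_i(t).\tag{8}$$
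Put
$$y_i=f_i'(\bar\theta_i),\qquad\kappa_i=f_i(\bar\theta_i),\qquad\Phi=\sum_i\kappa_i.\tag{9}$$
Then $\|y\|_1\le\Phi$, $u>0$ and $\kappa_u=\mathbf 1+u$.

**Lemma 7.** *For every $\bar\theta$:*

*(i) $\langle H,y-y^*\rangle=D\ge\|g\|^2$;*

*(ii) $\sum_i\sqrt{\kappa_i}\,|H_i|\le D+2\Phi$;*

*(iii) $\sum_i\kappa_iH_i^2\le6\Phi(D+\Phi)$;*

*(iv) $\|H\|\le4(\Phi+\rho)$.*

*Proof.* Write $F(y)=g+\nu$. The vector $\nu$ vanishes on free coordinates, and $\nu_u=(\lambda-u)_+$. Hence
$$D=\|g\|^2+\langle\nu_u,u\rangle,\qquad\|\nu\|_1\le\Phi,\qquad\langle\kappa,\nu\rangle\le\Phi+\langle\nu_u,u\rangle.$$
Since $H=S(y-y^*)-Sg$, skew-symmetry gives $\langle H,y-y^*\rangle=\langle g,F(y)\rangle$. This proves (i).

We also have $H=(I-S)g+\nu$ and $\|(I-S)g\|^2=\|g\|^2+\|Sg\|^2\le3\|g\|^2$. Using $1\le\kappa_i\le\Phi$, we obtain
$$\sum_i\sqrt{\kappa_i}\,|H_i|\le\sqrt{3\Phi}\,\|g\|+\langle\kappa,\nu\rangle\le\tfrac34\Phi+\|g\|^2+\Phi+\langle\nu_u,u\rangle$$
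and
$$\sum_i\kappa_iH_i^2\le6\Phi\|g\|^2+2\Phi\langle\kappa,\nu\rangle.$$
These inequalities give (ii) and (iii). Part (iv) follows from $\|g\|\le\|F(y)\|\le\sqrt2(\Phi+\rho)$. $\square$

### 4.2 The algorithm

By Assumption 6(i), $S=W_1W_2+E$, where $W_1$ has $2r$ columns and $E$ is obtained from $S$ by replacing $C$ with $C_0$. Join two indices if the corresponding entry of $E$ is nonzero. We call the connected components *groups*. A group has at most five members: one coordinate of $x$, two of $\lambda$ and two of $u$.

Given $\varepsilon\in(0,1]$, set
$$K=1200\rho\ln(4\rho),\qquad L=\frac{2\ln(4K)}\varepsilon,\qquad\alpha=\frac1{200L}.$$
Let $T=2^J$ be the least power of two with $T\ge LK/\alpha$, and put
$$h=L/T\le\alpha/K,\qquad\beta=\alpha/(2J).$$
A *dyadic interval* is a subinterval of $[0,T]$ of the form $[j2^l,(j+1)2^l]$ with integers $j,l\ge0$.

The algorithm moves a vector $\theta(t)$ and keeps an approximate copy $\bar\theta$. Its dense vectors will be represented implicitly, as explained in Section 5.

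**Algorithm 1 (KickRefresh)**

1. **Input:** $C$, $b$, $\rho$, $\varepsilon$.
2. **Initialize:** $Y(0)=\theta(0)=\bar\theta=0$.
3. **Iterate** for $t=0,\dots,T-1$:
   - Let $y,\kappa,g$ be determined by $\bar\theta$ as above.
   - *Kick.* Draw independent Poisson variables $\pi_i$ with means $h(1+g_i^2)/\alpha$. Put $\tilde g_i=\alpha\pi_ig_i/(1+g_i^2)$.
   - Put $Y(t+1)=Y(t)+hy-\tilde g$ and $\theta(t+1)=-SY(t+1)-(t+1)hq$.
   - *Refresh* (at time $t+1$). Set $\bar\theta_i=\theta_i(t+1)$ throughout each group for which (a) or (b) holds:
     - (a) some member $i$ has $\pi_i>0$;
     - (b) for some dyadic interval $[t_1,t+1]$, the group was not refreshed at times $t_1+1,\dots,t$, and some member $i$ has $\sqrt{\kappa_i}\,|\theta_i(t+1)-\theta_i(t_1)|\ge\beta$.
   - If now $\sum_if_i(\bar\theta_i)>K$, **abort**.
4. **Output:** $x=Y_x(T)/L$.

Quantities at time $t$ are taken after the refreshes of that time. Let $t^*\le T$ be the number of steps executed. The event $t<t^*$ is determined by the first $t$ steps, and it implies $\Phi(t)\le K$. A step has the form
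$$\theta(t+1)-\theta(t)=-hH+\chi,\qquad\chi=S(\tilde g-hg).\tag{10}$$

**Lemma 8** (Tracking)**.** *At every time and for every $i$,*
$$\tfrac12\kappa_i\le f_i(\theta_i)\le2\kappa_i,\qquad|f_i'(\theta_i)-y_i|\le2\alpha\sqrt{\kappa_i}.$$

*Proof.* Let $t_0\le t$ be the last time at which the group of $i$ was refreshed, or $0$ if there is none. Split $[t_0,t]$ into at most $2J$ dyadic intervals. Rule (b) did not apply at the end of any of them, so $\theta_i$ changed by less than $\beta/\sqrt{\kappa_i}$ over each. Thus $|\theta_i-\bar\theta_i|\le\alpha/\sqrt{\kappa_i}\le\ln2$. Now apply (8). $\square$

Write $\mathbb E_t$ for expectation conditional on the first $t$ steps.

**Lemma 9** (Noise)**.** *We have $\mathbb E_t\tilde g=hg$. If $\|\gamma\|\le2$, then*
$$\mathbb E_t\langle\gamma,\tilde g-hg\rangle^2\le h\alpha\|\gamma\|^2,\qquad\mathbb E_t\exp\langle\gamma,\tilde g-hg\rangle\le\exp(h\alpha\|\gamma\|^2).$$

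*Proof.* The first claim is immediate. Let $\bar\pi_i$ be the mean of $\pi_i$, and let $\gamma_i'=\alpha\gamma_ig_i/(1+g_i^2)$. The inner product equals $\sum_i\gamma_i'(\pi_i-\bar\pi_i)$. Its variance is $\sum_i\bar\pi_i(\gamma_i')^2\le h\alpha\|\gamma\|^2$. The logarithm of its exponential moment is $\sum_i\bar\pi_i(e^{\gamma_i'}-1-\gamma_i')$, which is at most the variance because $|\gamma_i'|\le1$. $\square$

### 4.3 Convergence

**Lemma 10.** *Algorithm 1 aborts with probability at most $0.04$, and $\mathbb E\sum_{t<t^*}hD(t)\le K$.*

*Proof.* Put $\Sigma=\sum_if_i(\theta_i)$ and
$$V=\Sigma-\langle y^*,\theta\rangle+\rho\ln(4\rho).$$
For free $i$ we have $|\theta_i|\le\ln(2\Sigma)$. For slack $i$ we have $\theta_i\le\ln(2\Sigma)$ and $y_i^*\ge0$. Hence
$$\langle y^*,\theta\rangle\le\rho\ln(2\Sigma)\le\rho\ln(4\rho)+\Sigma/2.$$
Together with Lemma 8, this gives
$$V\ge\Sigma/2\ge\Phi/4.\tag{11}$$
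Initially $V(0)\le2N+\rho\ln(4\rho)\le K/400$.

Fix $t<t^*$, and let $\Delta$ be the increment (10). By (8) and Taylor's formula,
$$f_i(\theta_i+\Delta_i)-f_i(\theta_i)-f_i'(\theta_i)\Delta_i\le f_i(\theta_i)\big(e^{|\Delta_i|}-1-|\Delta_i|\big)\le2f_i(\theta_i)(\cosh\Delta_i-1).$$
The rows of $S$ have norm at most $\sqrt2$, and $h|H_i|\le8\alpha$ by Lemma 7(iv). Lemma 9 therefore gives
$$\mathbb E_t\cosh\Delta_i\le e^{2h\alpha}\cosh(hH_i)\le\exp\big(2h\alpha+\tfrac12h^2H_i^2\big)\le1+4h\alpha+h^2H_i^2.$$
We now use Lemma 8, then Lemma 7 with $h\Phi\le\alpha$:
$$
\begin{aligned}
\mathbb E_tV(t+1)-V(t)&\le-h\langle H,y-y^*\rangle+2h\alpha\sum_i\sqrt{\kappa_i}\,|H_i|+4\sum_i\kappa_i(4h\alpha+h^2H_i^2)\\
&\le-hD+2h\alpha(D+2\Phi)+16h\alpha\Phi+24h\alpha(D+\Phi)\\
&=-(1-26\alpha)hD+44h\alpha\Phi\\
&\le-\tfrac12hD+V(t)/T.
\end{aligned}
$$
The last step uses (11) and $176\alpha\le1/L$.

The expectation of $V(\min\{t,t^*\})+\frac12\sum_{t'<\min\{t,t^*\}}hD(t')$ thus grows by a factor of at most $1+1/T$ per step. Consequently
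$$\mathbb E\Big[V(t^*)+\tfrac12\sum_{t<t^*}hD(t)\Big]\le eV(0)\le K/100.$$
This proves the second claim. By (11), an abort implies $V(t^*)>K/4$, so Markov's inequality proves the first. $\square$

**Proposition 11.** *With probability at least $0.95$, Algorithm 1 returns $x$ with $Cx\ge b-\varepsilon\mathbf 1$.*

*Proof.* For a slack index $i$, let $\Lambda_i=\sum_{t<t^*}(\tilde g_i(t)-hg_i(t))$. Lemma 9 gives $\mathbb Ee^{\Lambda_i}\le e^{\alpha L}\le e$. So all $\Lambda_i$ are at most $\ln(4K)$, except with probability at most $eN/(4K)<0.01$.

Suppose that this holds and that there is no abort. Since $y_i\ge g_i$ for slack $i$, we get $Y_i(T)\ge-\Lambda_i\ge-\ln(4K)$. For free $i$, Lemma 8 gives $\cosh\theta_i(T)\le2K$, so $|\theta_i(T)|\le\ln(4K)$. The $\lambda$ block of the definition of $\theta(T)$ now yields
$$Cx-b=\frac{Y_u(T)-\theta_\lambda(T)}L\ge-\frac{2\ln(4K)}L\mathbf 1=-\varepsilon\mathbf 1.\qquad\square$$

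### 4.4 Counting kicks and refreshes

Let $P=\sum_{t<t^*}\sum_i\pi_i(t)$. For a dyadic interval $I=[t_1,t_2]$ put
$$\Xi_i(I)=\sum_{t_1\le t<\min\{t_2,t^*\}}\sqrt{\kappa_i(t)}\,\big(\theta_i(t+1)-\theta_i(t)\big),$$
and let
$$X=\sum_I\sum_i\min\{1,\Xi_i(I)^2/\beta^2\}.$$

**Lemma 12.** *There are at most $P+X$ refreshes of groups. Moreover, $\mathbb EP\le2LK/\alpha$ and $\mathbb EX\le56J^3LK/\alpha$.*

*Proof.* Rule (a) applies at most $P$ times. If rule (b) applies with index $i$ and interval $I$, then $\kappa_i$ is constant during the steps of $I$, so the pair $(i,I)$ contributes $1$ to $X$. Different refreshes give different pairs. This proves the first claim.

By Lemmas 7(i) and 10, $\mathbb EP\le(LN+K)/\alpha\le2LK/\alpha$.

Use (10) to split $\Xi_i(I)$ into a part $\Xi_i'(I)$ coming from $-hH$ and a part $\Xi_i''(I)$ coming from $\chi$. Then
$$\min\{1,\Xi_i(I)^2/\beta^2\}\le2|\Xi_i'(I)|/\beta+2\,\Xi_i''(I)^2/\beta^2.$$
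Sum over the intervals of one fixed length. Lemmas 7(ii) and 10 give
$$\mathbb E\sum_{I,i}|\Xi_i'(I)|\le\mathbb E\sum_{t<t^*}h(D+2\Phi)\le3LK.$$
The terms of $\Xi_i''(I)$ are martingale differences, and $\mathbb E_t\chi_i^2\le2h\alpha$ by Lemma 9. Hence
$$\mathbb E\sum_{I,i}\Xi_i''(I)^2\le\mathbb E\sum_{t<t^*}2h\alpha\Phi\le2\alpha LK.$$
Each of the $J+1\le2J$ lengths therefore contributes at most $(12J+16J^2)LK/\alpha$ to $\mathbb EX$. $\square$

## 5 Bounding the cost of a step

### 5.1 Sampling and searching

We must find the kicked coordinates and the groups to be refreshed without inspecting all $N$ coordinates. A tree of random projections does this, as in [2, 8]. We include a proof because the queries depend on earlier answers.

Consider a procedure that keeps a matrix $Z\in\mathbf R^{N\times r'}$, replaces its rows from time to time, and asks at most $q_0$ queries of two kinds:

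- $\mathrm{Sample}(\gamma)$ draws independent Poisson variables with means $(Z\gamma)_i^2$ and lists the nonzero ones.
- $\mathrm{Search}(\gamma)$ lists all $i$ with $|(Z\gamma)_i|\ge1$.

We *charge* $N$ for the setup, $1$ for a row replacement, $1+\|Z\gamma\|^2$ for a sample, and $1+\sum_i\min\{1,(Z\gamma)_i^2\}$ for a search.

**Lemma 13.** *Let $\mathcal W$ be a known bound on the expected total charge when all queries are answered exactly. There is an implementation of these operations that costs $O(\mathcal Wr'\ln^4(Nq_0))$ in total. It can be coupled with an exact run so that the two agree with probability at least $0.9$.*

*Proof.* Pad $Z$ with zero rows and place the rows at the leaves of a complete binary tree of depth $J_0=\lceil\log_2N\rceil$. Identify a node with its set $\mathcal I$ of leaves. Draw independent Gaussian vectors $\Omega_i\in\mathbf R^{k_0}$ with mean zero and covariance $I/k_0$. At each node store $\sum_{i\in\mathcal I}\Omega_iZ_i$, where $Z_i$ is the $i$th row. The setup costs $O(Nk_0r')$, and a replacement costs $O(J_0k_0r')$.

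For a query $\gamma$, let $m(\mathcal I)=\sum_{i\in\mathcal I}(Z\gamma)_i^2$. At a leaf let $\hat m=m$. At other nodes let $\hat m(\mathcal I)=\|\sum_{i\in\mathcal I}\Omega_iZ_i\gamma\|^2$. Each value costs $O(k_0r')$. Call the query *accurate* if
$$e^{-1/(2J_0)}m(\mathcal I)\le\hat m(\mathcal I)\le e^{1/(2J_0)}m(\mathcal I)\quad\text{for all nodes }\mathcal I.$$
A chi-squared variable with $k_0$ degrees of freedom differs from $k_0$ by more than $ak_0$ with probability at most $2e^{-k_0a^2/8}$, for $0<a<1$. So we can choose $k_0=O(\ln^3(Nq_0))$ such that any fixed pair $(Z,\gamma)$ is inaccurate with probability at most $0.01/q_0$.

For a node of height $j$, put $\tilde m(\mathcal I)=e^{j/J_0}\hat m(\mathcal I)$. If the query is accurate, then $m\le\tilde m\le5m$, and $\tilde m$ at a node is at least the sum of its values at the two children.

To sample, start a Poisson number of tokens, with mean $\tilde m(\text{root})$, at the root. Independently of the others, a token moves from $\mathcal I$ to a child $\mathcal I'$ with probability $\tilde m(\mathcal I')/\tilde m(\mathcal I)$, and is discarded with the remaining probability. By Poisson thinning, the counts at the leaves have exactly the required joint law.

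To search, expand the nodes with $\tilde m\ge1$, starting at the root. This finds exactly the required leaves. An expanded node satisfies $\sum_{i\in\mathcal I}\min\{1,(Z\gamma)_i^2\}\ge1/5$, and nodes of equal height are disjoint. Thus an accurate query of either kind has expected cost $O(J_0k_0r')$ times its charge.

Now consider a hybrid run that answers accurate queries by the tree and inaccurate ones exactly, at no cost. For every value of $(\Omega_i)$, its sequence of matrices, queries and answers has the law of an exact run. That sequence is therefore independent of $(\Omega_i)$. By a union bound, all its queries are accurate with probability at least $0.99$, and in that event it agrees with the actual run.

Finally, stop the actual run when its cost exceeds twenty times the bound on the expected cost of the hybrid run. By Markov's inequality, this loses probability at most $0.05$. $\square$

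### 5.2 Implementation

**Theorem 14.** *Given a system satisfying Assumption 6(i), a number $\rho\ge N$ and $\varepsilon\in(0,1]$, a randomized algorithm stops after*
$$O\big(r\rho\,\varepsilon^{-2}\ln^{11}(\rho/\varepsilon)\big)$$
*operations. If Assumption 6(ii) and (iii) also hold, then with probability at least $3/4$ it returns $x$ with $Cx\ge b-\varepsilon\mathbf 1$.*

*Proof.* We implement Algorithm 1.

*Stored data.* We keep $\Phi$ and the vectors $W_2y$ and $W_2Y(t)$. For each dyadic length, we keep the value of $W_2Y$ at the start of the current interval. For each group, we keep its last refresh time $t_0$ and its coordinates of $\bar\theta$ and $Y(t_0)$.

A kick forces a refresh at the end of the same step. Therefore $Y_i(t)$ equals $Y_i(t_0)+(t-t_0)hy_i$, less the kick of the latest step if that kick has not yet been recorded. Any one coordinate of $g$ or of
$$\theta(t)=-W_1(W_2Y(t))-EY(t)-thq$$
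can thus be computed in $O(r)$ operations. Maintaining the stored data costs $O(r)$ per step, per dyadic interval, per kick and per refresh.

*The matrix.* Let $Z=[Z',Z'']$ have the following rows. For free $i$, let $Z_i'=((W_1)_i,(Ey+q)_i)$. For slack $i$, let $Z_i'=(0,g_i)$. For every $i$, let
$$Z_i''=\sqrt{\kappa_i}\,\big((W_1)_i,(Ey+q)_i\big).$$
Row $i$ depends only on the coordinates of $\bar\theta$ in the group of $i$. A refresh therefore replaces at most five rows. Padding a query with zeros lets us address $Z'$ or $Z''$ separately.

*Kicks.* We have $g=Z'(W_2y,1)$. One Sample query thus gives Poisson counts with means $hg_i^2/\alpha$. To these we add a Poisson number of uniformly placed tokens, with mean $Nh/\alpha\le1$. The sums have the law of $(\pi_i)$.

*Refreshes.* At the end of each dyadic interval $I=[t_1,t_2]$, before making the refreshes of time $t_2$, we search $Z''$ with
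$$\gamma=\beta^{-1}\big(W_2Y(t_2)-W_2Y(t_1),\ (t_2-t_1)h\big).$$
Call a group *idle* if it was not refreshed at times $t_1+1,\dots,t_2-1$ and was not kicked in the last step. An idle group received no kick during $I$, and its coordinates of $y$ and $\kappa$ were constant. Hence $(Z''\gamma)_i=-\Xi_i(I)/\beta$ for its members.

We refresh the idle groups that contain a listed index. Every other group is either ineligible for rule (b) on $I$ or is refreshed by rule (a). This implements both rules exactly.

*Total charge.* There are at most $3T$ queries. The samples have expected total charge at most $T+\mathbb EP$, and the replacements have total charge at most $5(P+X)$.

A group that is not idle on $I$ is refreshed at some time in $(t_1,t_2]$. Each refresh lies in one such interval of each length. The searches therefore have total charge at most
$$2T+X+5(J+1)(P+X).$$

Since $N\le T\le2LK/\alpha$, Lemma 12 allows us to take $\mathcal W=O(J^4L^2K)$. Lemma 13 then gives the cost $O(rJ^8L^2K)$. This is the claimed bound, because $J=O(\ln(\rho/\varepsilon))$, $L=O(\varepsilon^{-1}\ln\rho)$ and $K=O(\rho\ln\rho)$.

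The remaining work of an exact run obeys the same bound in expectation, and we cut it off at twenty times that bound. The cutoffs enforce the running time on every input. Under Assumption 6, Proposition 11 shows that the probability of success is at least $0.95-0.1-0.05>3/4$. $\square$

## 6 The main algorithm

### 6.1 One iteration

Given a centered pair, an *attempt* consists of the following steps.

1. Draw $\Pi$ and compute $R$.
2. Apply Theorem 14 to system (6), divided by $5$, with $\rho$ as in (7) and $\varepsilon=1/(60\sqrt\ell)$.
3. Form $\hat z$ and $\eta'$ as in Lemma 5(iii), and from them $(p^+,z^+)$ as in Lemma 3.
4. Accept the new pair if it is centered and $\mu^+\le\frac34\mu$.

An attempt is rejected if the matrix to be inverted is singular or if no vector is returned in step 2.

**Proposition 15.** *From any centered pair for (1), repeated independent attempts produce a centered pair with $\mu^+\le\frac34\mu$. The expected number of operations is*
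$$O\big(\bar mn\ln^{13}(2\bar m)+n^\omega\ln(2n)\big).$$

*Proof.* By Fact 4, Lemma 5, Theorem 14 and Lemma 3, an attempt is accepted with probability at least $0.9\cdot\frac34>\frac12$.

In step 2 we have $r=2n+1$, $\rho=O(\bar m\ln2\bar m)$ and $\varepsilon^{-2}=O(\ln2n)$. Its cost is therefore $O(\bar mn\ln^{13}(2\bar m))$. The cost of step 1 was bounded in Section 3.3. Writing down $C_1$ and $C_2$, forming the new pair and testing it take $O(\bar mn\ln2n)$ operations. $\square$

### 6.2 The first iterate

From now on $\bar A=[A,-A]$ and $c=\mathbf 1$.

**Lemma 16.** *A centered pair with duality gap at most $4m\psi^*$ can be found within the expected cost stated in Proposition 15.*

*Proof.* Draw $\Pi$ from Fact 4 for the matrix $A^T$. Put
$$z_0=(A\Pi^T\Pi A^T)^{-1}d,\qquad v_0=\Pi^T\Pi A^Tz_0.$$
Repeat until the inverse exists and $\|A^Tz_0\|\le2\|\Pi A^Tz_0\|$. Each trial succeeds with probability at least $0.9$.

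We have $Av_0=d$. Let $a=\|\Pi A^Tz_0\|>0$. Then
$$a^2=\langle d,z_0\rangle\le\psi^*\varphi(z_0)\le2a\psi^*.$$
The columns of $\Pi$ are unit vectors, so $\|v_0\|_\infty\le a\le2\psi^*$.

Take $z=0$ and
$$p=\big((v_0)_+,(-v_0)_+\big)+\frac{\|v_0\|_1}{2m}\mathbf 1.$$
Then $\bar Ap=d$, $s=\mathbf 1$ and $p_is_i\ge\mu/2>0$. The gap is $2\|v_0\|_1\le4m\psi^*$. $\square$

### 6.3 Complexity

**Algorithm 2 (LongStep)**

1. **Input:** $a_1,\dots,a_m$, $d$, $\delta$.
2. **Initialize** $(p,z)$ by Lemma 16.
3. **Iterate:** while $\langle\mathbf 1,p\rangle>(1+\delta)\langle d,z\rangle$, replace $(p,z)$ by the pair of Proposition 15.
4. **Output:** put $v_i=p_i-p_{m+i}$ and return the seven points of Proposition 2.

We can now prove the main result.

**Theorem 17.** *Let $a_1,\dots,a_m$ span $\mathbf R^n$, let $d\neq0$, and let $\delta\in(0,1]$. With probability one, Algorithm 2 stops after at most $4\ln(8m/\delta)$ iterations. It returns feasible points of $(P1)$, $(D1)$, $(D'1)$, $(P2)$, $(D2)$ and $(P3)$ whose values are within a factor $1+\delta$ of optimal, and a feasible point of $(D3)$ whose value is within a factor $(1+\delta)^2$ of optimal. In the model of Section 1.3, the expected number of operations is*
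$$O\Big(\big(mn\ln^{13}(2m)+n^\omega\ln(2n)\big)\ln\frac{2m}\delta\Big).$$

*Proof.* Every iterate is feasible for (1), so $\varphi(z)\le1$, $Av=d$ and $\|v\|_1\le\langle\mathbf 1,p\rangle$. Proposition 2 therefore applies at termination.

If the gap is at most $\delta\psi^*/2$, then $\langle d,z\rangle\ge\psi^*/2$ and the stopping test is met. After $j$ iterations the gap is at most $4m\psi^*(3/4)^j$. Hence there are at most
$$\lceil\log_{4/3}(8m/\delta)\rceil\le4\ln(8m/\delta)$$
iterations. Proposition 15 and Lemma 16 give the expected cost. $\square$

**Remark 18.** An algorithm that is always correct cannot avoid the term $mn$. Let $d=\mathbf 1$, and let $A$ consist of the identity matrix followed by copies of its first column. For $\delta\le1$, an acceptable $z$ has at least $n/2$ nonzero coordinates. Every entry in the corresponding rows of $A$ must be read, since enlarging an unread entry would make $z$ infeasible.

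As for $n^\omega$, when $m=n$ a feasible point of $(D2)$ is the solution of an arbitrary nonsingular linear system. We claim no lower bound for that task.

## 7 Interpretation

### 7.1 An extragradient flow

Algorithm 1 simulates the differential equation $\dot\theta=-F(y-g)$ with $y_i=f_i'(\theta_i)$. The point $y-g$ is Korpelevich's extragradient point [14]. The parametrization is the usual one for exponential weights, with the hyperbolic version of [9] on the free coordinates.

The purpose of the correction $g$ is to damp oscillations. It produces the decrease $D$ in the potential, and by Lemma 7(ii) this decrease, together with $\Phi$, controls the weighted $\ell_1$ speed $\sum_i\sqrt{\kappa_i}\,|H_i|$. That one quantity bounds both the error caused by using $\bar\theta$ (Lemma 10) and the number of refreshes caused by the drift (Lemma 12). This estimate, and the reduction of a long step to system (6), are the main new ingredients.

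Computing $H$ exactly would require a pass over the data. The kicks replace $hg$ by a sparse unbiased estimate, in the spirit of the $\ell_2$ sampling of Clarkson, Hazan and Woodruff [4].

### 7.2 A long-step interior-point method

Centered pairs form the wide neighborhood of Kojima, Mizuno and Yoshise [13]. The $\ell_1$ estimate behind Lemma 5(ii) is classical, and its use for taking long steps at low cost comes from [12]. Preconditioning by a sketch is standard for least squares [18, 15]. Detecting large changes over dyadic time intervals comes from [2], and trees of sketches are used in [8].

In [17], updating one weight is followed by recomputing all $m$ inner products with the data, at a cost of $O(mn)$. Here an update costs $\tilde O(n)$ on average, and $\tilde O(m)$ updates are expected to reduce the duality gap by a constant factor.

## 8 Applications

### 8.1 Designs, trusses and regression

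The variance of a $c$-optimal design is proportional to $\psi^2(w)$, and so is the compliance of a truss under a single load [17, Section 11]. Theorem 17 minimizes both within a factor $(1+\delta)^2$. The bound does not exploit sparsity, so other methods may be faster on sparse ground structures.

The regression problem $\min_{x'}\max_i|\langle a_i',x'\rangle-b_i|$ is $(P1)$ with $a_i=(a_i',-b_i)$ and with $d$ the last unit vector. Theorem 17 applies whenever these $a_i$ span the space.

### 8.2 General linear programs

Proposition 15 does not use central symmetry. A standard auxiliary program, as in [6], gives the following consequence. Its normalizations can be arranged by scaling whenever a bound on an optimal solution is known.

**Corollary 19.** *Let $\bar A$ have rank $n$ and columns $\bar a_i$, and let $\|c\|_\infty\le1$. Suppose that the minimization problem in (1) has an optimal solution $p^*$ with $\|p^*\|_1\le1$. For $\delta\in(0,1]$, one can find $\hat p\ge0$ with*
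$$\langle c,\hat p\rangle\le\langle c,p^*\rangle+\delta,\qquad\|\bar A\hat p-d\|\le2\delta\max_i\|\bar a_i\|$$
*in $\tilde O((\bar mn+n^\omega)\ln(2/\delta))$ expected operations.*

*Proof.* Let $\delta'=\delta/(4\bar m)$. Minimize $\delta'\langle c,p\rangle+t$ over $(p,p_0,t)\ge0$, subject to
$$\bar Ap+t(\bar md-\bar A\mathbf 1)=\bar md,\qquad\langle\mathbf 1,p\rangle+p_0=\bar m+1.$$
The constraint matrix has full row rank, and the vector of ones is feasible. The dual vector $(0,\dots,0,-1)$ has all slacks in $[3/4,5/4]$. These two vectors form a centered pair.

After $O(\ln(2\bar m/\delta))$ applications of Proposition 15, the gap is at most $\delta'\delta$. The auxiliary program has a feasible point with $p=\bar mp^*$ and $t=0$, so the final iterate satisfies
$$\delta'\langle c,p\rangle+t\le\delta'\bar m\langle c,p^*\rangle+\delta'\delta.$$
Thus $\hat p=p/\bar m$ has the required objective value, and $t\le\delta'(2\bar m+2)\le\delta$. Finally, $\bar A\hat p-d=t\bar A(\mathbf 1/\bar m-p^*)$, which gives the bound on the residual. $\square$
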